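# Tight Cut Bounds Imply Unsplittable Routing with Polylogarithmic Overload, with Applications to Collective Communications

Claude

*Autonomous unpublished manuscript*

## Abstract

Throughput-optimal collective schedules meet a cut bound by dividing data among many trees. We ask how much is lost if each tensor, whatever its size, must follow a single tree. Our answer applies to every routing problem in which the cut condition guarantees a fractional routing. In such a problem with $m$ links, each item can be given one route so that no capacity is exceeded by more than $O(\log^3 m)$ times the largest item. The bound does not depend on the capacities or on the number of items, and the routes are found in expected polynomial time whenever fractional routings can be computed in polynomial time. On full-duplex fabrics with any arrangement of forwarding-only switches, we improve the factor to $O(\log^2 m)$ for non-uniform allgather, reduce-scatter, and tree-based allreduce. The general theorem also covers Okamura–Seymour multiflows and all ideal clutters. Without the cut hypothesis, the overload can be polynomial in $m$, even for point-to-point traffic in a directed network.

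## 1 Introduction

The bandwidth cost of allgather is now well understood. ForestColl [1] showed that when every node has equal ingress and egress bandwidth, one cut determines the optimal throughput, and a packing of spanning trees attains it. Later work treats unequal shards and allreduce [2, 3].

These results treat data as **divisible**: the scheduler decides where each buffer is cut. A training job, however, presents a list of tensors or gradient buckets whose sizes are fixed by the model. It is natural to ask for one tree per tensor, so that a node receives each tensor from a single peer. ForestColl's fixed-$k$ analysis handles pieces of *equal* size at an additive cost of one piece per link [1, Appendix E.4]. That argument measures capacity in trees, which is no longer possible when sizes differ.

Standard tools lose much more. Let $d_{\max}$ be the largest size. On a link that should carry $c_e$, randomized rounding adds about $\sqrt{c_e d_{\max}\log m}$, which grows with the traffic.

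We show that *the tightness of the cut bound is by itself enough to remove this growth.* Our results are as follows.

1. **Generality.** In every routing system where the cut condition implies fractional feasibility, it also implies an unsplittable routing with overload $O(\log^3 m)\,d_{\max}$ (Theorem 1). Routes may be arbitrary sets of links. We assume no integrality property, even for equal sizes.
2. **Near-optimality on switch fabrics.** On any full-duplex fabric, one tree per tensor achieves the optimal allgather link budgets up to $O(\log^2 m)\,d_{\max}$, with switches that only forward (Theorem 2). The same holds for reduce-scatter and tree-based allreduce (Corollary 10). For allgather on an arbitrary switch-free digraph, the bound is $O(\log^3 m)\,d_{\max}$.
3. **Polynomial time.** The algorithm is randomized and always meets its bound. It solves $O(\log m)$ fractional routing problems in expectation. For the collectives above, each takes polynomial time.

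The hypothesis cannot be dropped: directed point-to-point traffic can require overload $\Omega(m^{1/14})\,d_{\max}$ (Theorem 12).

## 2 Background & Related Work

**Divisible collectives.** Edmonds [4] characterized when arc-disjoint spanning out-trees exist. Bang-Jensen, Frank and Jackson [5] allowed additional nodes whose in-degree is at least their out-degree. ForestColl [1] builds optimal allgather schedules on these theorems. Yang [2] gives the optimum for unequal shards, along with faster algorithms. Yang [2] and Ballan and Cohen [3] study optimal allreduce on full-duplex fabrics. In all of these works, the trees have equal weights or weights chosen by the scheduler.

**General rounding.** Randomized rounding [6] gives overload $O(\sqrt{c_e d_{\max}\log m}+d_{\max}\log m)$. Starting from a basic solution, this becomes $O(\sqrt{m\log m})\,d_{\max}$. Where an integral packing theorem is available, grouping similar sizes in the manner of Kolliopoulos and Stein [7] gives load $(1+\varepsilon)c_e+O(d_{\max}/\varepsilon)$.

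**Unsplittable flows.** Overload $O(d_{\max})$ is known for several classes of path routing, each through its own structure. Dinitz, Garg and Goemans [8] achieve $d_{\max}$ for a single source; see [9, 10] for versions with costs. Other classes include rings [11], outerplanar graphs [12], series-parallel digraphs [13], fully planar instances [14], and a recent family of Poremba and Shepherd [15].

This line of work is the closest to ours, and much of it concerns classes where the cut condition is sufficient. Its bounds are better than ours on those classes. We know of no earlier polylogarithmic additive bound that follows from sufficiency of the cut condition alone. Nor do we know of an earlier polynomial-time algorithm with such a bound for broadcast trees with unequal sizes.

**Borrowed ideas.** Fixing part of a fractional solution and solving again is a classical strategy, used in bin packing [16] and revenue management [17]. Our averaging over random subsets of a cut is in the spirit of Clarkson and Shor [18]. Section 5.4 uses the description of an out-tree by one flow per receiver [19]. Our main new ingredient is Lemma 5, which shows that randomly fixing half of the items nearly preserves *all* cut inequalities.

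## 3 Overview

**Technical Challenges.** Suppose we choose half of the items at random and draw their routes from a fractional routing. Link loads then fluctuate by square-root amounts. *Can the other half be rerouted to absorb these fluctuations?* This requires the cut condition to survive, on exponentially many cuts, each of which a route may cross many times. Switches raise a second question. *How can we round a tree that uses the same physical link many times because its switches cannot copy?*

**Overview.** A route that crosses a cut only as required consumes exactly as much capacity as it removes demand. Only *unnecessary* crossings reduce the slack of a cut. Their expected total over all items is at most that slack, so half of the items are expected to use at most half of it. The unused half absorbs the fluctuation.

To control all cuts together, we write the number of unnecessary crossings as a nonnegative combination of simple yes/no tests (§5.2). For switches, we first round as if they could multicast. We then remove the multicast with one single-source unsplittable flow (§5.3).

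**Limitations.** As in ForestColl's tree-flow model, data is pipelined along its route and latency is ignored. "Unsplittable" refers to the route, not to packetization. We have not optimized constants, and we report no experiments. We do not claim that the logarithmic factors are necessary.

## 4 Throughput Optimality for Indivisible Data

All numerical data are rational. We write $\lambda=\lceil\log_2 m\rceil$ and $H_m=\sum_{j=1}^m 1/j$.

**Routing systems.** A *routing system* has a set $E$ of $m\ge2$ links and a finite set $I$ of items. Item $i$ has a size $0<d_i\le d_{\max}$ and a nonempty family $\mathcal R_i$ of subsets of $E$, its *routes*.

An *unsplittable routing* of $J\subseteq I$ picks one route $R_i$ for each $i\in J$. Its load is $f_e=\sum_{i\in J:\,e\in R_i}d_i$. A *fractional routing of $J$ within $c$* gives each $i\in J$ a distribution $\mu_i$ on $\mathcal R_i$ such that the expected load is at most $c$.

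A set $Q\subseteq E$ *blocks* $i$ if it meets every route of $i$. Let $d(J,Q)$ be the total size of the items of $J$ that $Q$ blocks. A fractional routing can exist only if the *cut condition* holds:
$$
c(Q)\ \ge\ d(J,Q)\qquad\text{for all }Q\subseteq E. \tag{$\star$}
$$

With switches, $(\star)$ is sufficient only for suitable capacities, so we allow the capacities to be restricted. A set $\mathcal K$ of nonnegative capacity vectors is *stable* if it contains every nonnegative vector $c-f+\eta\mathbf 1$, where $c\in\mathcal K$, $\eta\ge0$, and $f$ is the load of an unsplittable routing of some items. The set of all nonnegative vectors is stable.

The system is *cut-determined on $\mathcal K$* if, for all $c\in\mathcal K$ and $J\subseteq I$, condition $(\star)$ implies a fractional routing of $J$ within $c$. A *solver* is a polynomial-time procedure that, given such $c$ and $J$, lists a fractional routing or reports that none exists.

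**Theorem 1.** *Let a routing system be cut-determined on a stable set $\mathcal K$, and let $c\in\mathcal K$ satisfy $(\star)$ for $I$. Then $I$ has an unsplittable routing with*
$$
f_e\ \le\ c_e+(\lambda+1)(\lambda+5)(1+H_m)\,d_{\max}\qquad\text{for all }e\in E.
$$
*Given a solver, such a routing can be found in expected polynomial time.*

A solver exists whenever minimum-length routes can be computed in polynomial time for nonnegative link lengths (Appendix B).

**Fabrics.** A *fabric* is a digraph $G=(V_c\cup V_s,E)$ with at least two compute nodes $V_c$ and any number of switches $V_s$. We write $\delta^-(S)$ and $\delta^+(S)$ for the links entering and leaving a node set $S$. A fabric is *full-duplex* if its links form opposite pairs $e,\bar e$ of equal bandwidth.

In non-uniform allgather, tensor $i$ starts at $r_i\in V_c$ and must reach all compute nodes. A *relay tree* for $i$ is an out-tree on $V_c$ rooted at $r_i$, in which each edge is realized by a path of $G$ whose inner nodes are switches. Thus only compute nodes copy data. Each traversal of a link adds $d_i$ to its load. Capacities $c$ can support allgather only if
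$$
c(\delta^-(S))\ \ge\sum_{i:\,r_i\notin S}d_i\qquad\text{whenever }S\cap V_c\ne\emptyset. \tag{1}
$$

**Theorem 2.** *Let $c\ge0$ satisfy (1). Suppose that every switch $y$ satisfies*
$$
c(\delta^-(y))\ge c(\delta^+(y))\quad\text{and}\quad|\delta^-(y)|\ge|\delta^+(y)|. \tag{2}
$$
*Then one relay tree per tensor can be found in expected polynomial time, with load at most $c_e+O(\log^3m)\,d_{\max}$ on every link $e$. If every node has equally many incoming and outgoing links, the bound improves to*
$$
c_e+\big((\lambda+1)(4\lambda+8)+1\big)\,d_{\max}.
$$

Given bandwidths $b_e>0$, a tree-flow schedule with load $f$ takes time $\max_e f_e/b_e$. Let $T^*$ be the least $T$ for which $c=Tb$ satisfies (1). This is the bottleneck-cut lower bound of [1, 2]. On every connected full-duplex fabric, Theorem 2 gives
$$
T_{\rm comm}\ \le\ T^*+O(\log^2 m)\,\frac{d_{\max}}{\min_e b_e}. \tag{3}
$$

## 5 Algorithm Design

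> **Problem Definition**
>
> **Input:** A routing system that is cut-determined on a stable set $\mathcal K$, and capacities $c\in\mathcal K$ satisfying $(\star)$.
>
> **Output:** One route per item, with additive overload polylogarithmic in $m$, measured in units of $d_{\max}$.

This section gives the algorithm and the statements behind it. Appendix C contains all proofs.

### 5.1 Algorithm Overview

Each round fixes at least half of the remaining items and grants every link an allowance $\eta$.

**Algorithm 1 (Sample and re-solve).**

1. Compute a fractional routing of $I$ within $c$ that splits at most $m$ items. Fix the routes of the other items and subtract their load from $c$. Let $J$ be the set of split items.
2. While $J\ne\emptyset$, perform the following *trial*.
   - Take a fractional routing $(\mu_i)_{i\in J}$ within $c$.
   - Put each $i\in J$ into $J'$ with probability $1/2$, and draw $R_i$ from $\mu_i$, all independently.
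   - Let $f$ be the load of $(R_i)_{i\in J'}$, and set $c'=c-f+\eta\mathbf 1$.
   - *Accept* if $|J'|\ge|J|/2$, $c'\ge0$, and $J\setminus J'$ has a fractional routing within $c'$. In that case, fix the routes of $J'$ and replace $(c,J)$ by $(c',J\setminus J')$.

At most $\lambda+1$ trials are accepted, so the overload is at most $(\lambda+1)\eta$. It remains to find a small $\eta$ for which a trial is accepted with constant probability.

### 5.2 Preserving the Cut Condition

Fix one trial. For a function $g$ of an item and its route, define
$$
\mu(g)=\sum_{i\in J}d_i\,\mathbb E\,g(i,R_i),\qquad X(g)=\sum_{i\in J'}d_i\,g(i,R_i).
$$
Both are linear in $g$, and $\mathbb E X(g)=\mu(g)/2$. A *test* is a function $g$ with values in $\{0,1\}$. The factor of two gives a tail bound that does not depend on $\mu(g)$.

**Lemma 3.** *For every test $g$ and every $z\ge0$, we have $\Pr[X(g)>\mu(g)+z\,d_{\max}]\le2^{-z}$.*

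The number of unnecessary crossings of $Q$ is
$$
w_Q(i,R)=|R\cap Q|-[\,Q\text{ blocks }i\,].
$$
We need $X(w_Q)\le\mu(w_Q)+\eta|Q|$ for every $Q$. A direct union bound loses a factor $|Q|$, because $w_Q$ can be as large as $|Q|$. The next identity avoids this loss. It expresses repeated crossings through tests on subsets of $Q$, and a route that crosses often is already detected by a small subset.

**Lemma 4.** *Let $|Q|=q\ge1$, and let $Q_j$ be a uniformly random $j$-element subset of $Q$. For every set $R$,*
$$
\max\{|R\cap Q|-1,\,0\}=\sum_{j=2}^{q}\frac{q}{j(j-1)}\,\Pr\big[\,|R\cap Q_j|\ge2\,\big].
$$

**Lemma 5.** *In any routing system, let $\eta=(\lambda+5)(1+H_m)\,d_{\max}$. With probability at least $7/8$, the vector $c'$ is nonnegative and satisfies $(\star)$ for $J\setminus J'$.*

Lemma 5 does not assume that the system is cut-determined. That hypothesis is used only to turn the cut condition back into a fractional routing.

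### 5.3 Switch Node Removal

A *multicast tree* for tensor $i$ is an out-tree in $G$ rooted at $r_i$ that contains all compute nodes and has no switch as a leaf. It may branch at switches, but it uses each link at most once. We run Algorithm 1 with multicast trees as routes.

A *feeder* of a switch $y$ is a path to $y$ that starts at any compute node and otherwise visits only switches. A switch with $g$ children needs $g-1$ additional copies of the tensor. It does not matter which compute nodes supply them.

**Lemma 6.** *Suppose we are given a multicast tree and, for each of its switches with $g$ children, $g-1$ feeders of that switch. In polynomial time we can build a relay tree with the same root that uses no link more often than the multicast tree and the feeders together.*

For the rest of this subsection and in §5.4, assume that $|\delta^-(y)|\ge|\delta^+(y)|$ at every switch. Let $\mathcal K_G$ be the set of vectors $c\ge0$ with $c(\delta^-(y))\ge c(\delta^+(y))$ at every switch. The next lemma is a variant of the optimality argument of [1], and rests on [5].

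**Lemma 7.** *With multicast trees as routes, $\mathcal K_G$ is stable. If $c\in\mathcal K_G$ satisfies (1) for a set of tensors, then these tensors have a fractional routing within $c$. The system is cut-determined on $\mathcal K_G$ and has a solver.*

Since feeders may start anywhere, the feeders of all tensors form one single-source flow problem.

**Lemma 8.** *If one multicast tree per tensor has total load at most $\hat c\in\mathcal K_G$, then one relay tree per tensor, with total load at most $\hat c+d_{\max}\mathbf 1$, can be found in polynomial time.*

### 5.4 Degree-Balanced Topologies

Suppose that every node has equally many incoming and outgoing links. This holds for full-duplex fabrics, and also for one-way rings and tori. Two tests for each pair of a receiver and a link then suffice, which saves a logarithm.

**Lemma 9.** *In such a fabric, with multicast trees as routes, let $\eta=(4\lambda+8)\,d_{\max}$. With probability at least $7/8$, the vector $c'$ is nonnegative and satisfies (1) for $J\setminus J'$.*

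### 5.5 Other Collective Operations

In non-uniform reduce-scatter, the sum of tensor $i$ is needed at $r_i$ and is collected along a reversed relay tree. On a full-duplex fabric, its cut bound is the same $T^*$.

In *tree-based allreduce*, data is reduced along a reversed relay tree and then broadcast along the same tree. Let $T^*_{\rm AR}$ be the best time when data may be divided among such trees. On full-duplex fabrics with forwarding-only switches, this is the optimum over the uncoded schedules of [2, Theorem 4.2]; see also [3].

**Corollary 10.** *On a connected full-duplex fabric, one tree per tensor can be found in expected polynomial time with load at most $T^*b_e+O(\log^2m)\,d_{\max}$ for reduce-scatter, and at most $T^*_{\rm AR}b_e+O(\log^2m)\,d_{\max}$ for allreduce.*

### 5.6 Beyond Collectives

An undirected graph with a set of terminal pairs is *cut-sufficient* if, for all nonnegative capacities and demands, the usual cut condition implies a fractional multiflow. By the Okamura–Seymour theorem [20], this includes every planar graph with all terminals on one face.

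A *clutter* is a family of sets none of which contains another. It is *ideal* if, for all capacities $c\ge0$, the maximum fractional packing of its members equals $\tau(c)$, the least capacity of a set meeting all members [21].

**Corollary 11.**

*(a) Every cut-sufficient instance with $m$ edges that satisfies the cut condition has an unsplittable flow with overload $O(\log^3m)\,d_{\max}$. It can be found in expected polynomial time.*

*(b) Consider an ideal clutter on $m$ elements and sizes with $\sum_i d_i\le\tau(c)$. One member can be assigned to each size so that every element $e$ has load at most $c_e+O(\log^3m)\,d_{\max}$. In particular, for integral $c$, there are $\tau(c)$ members, with repetition allowed, that use each $e$ at most $c_e+O(\log^3m)$ times.*

## 6 Necessity of the Cut Hypothesis

Fractional feasibility alone does not give a polylogarithmic overload, even if every item may use any path.

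**Theorem 12.** *For infinitely many $m$, there is a directed network with $m$ links and unit-size point-to-point items that has a fractional routing within its capacities, but in which every unsplittable routing exceeds some capacity by $\Omega(m^{1/14})$.*

The proof combines known ingredients: unique paths from convex sets of directions [22] and a trace bound for discrepancy [23]. A similar combination is used for shortest paths in [24]. Together with Theorem 2, it separates two kinds of traffic on directed networks. Indivisibility always costs a polylogarithmic number of items per link for allgather, but it can cost a polynomial number for point-to-point exchange.

## 7 Concluding Remarks

When cuts determine the throughput of divisible data, they also determine that of indivisible data up to a polylogarithmic additive term. This extends ForestColl's guarantee to tensors of arbitrary sizes on every full-duplex fabric.

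We leave open whether overload $O(d_{\max})$ can be achieved in polynomial time on all such fabrics. A constant in Theorem 1 would have further consequences. Take an ideal clutter in which no element lies in every member, and set $c=K\mathbf 1$, so that $\tau(c)\ge2K$. If the overload for unit items were always less than a fixed integer $K$, some $2K$ members would have no common element. This would prove a conjecture of Abdi, Cornuéjols, Huynh and Lee [25].

# Appendix

Appendix A fixes notation and states the external theorems we use. Appendix B analyzes the running time. Appendix C proves all statements of the main text.

## A Notations and Cited Theorems

We write $[\,\cdot\,]$ for an indicator, $\mathbf 1$ for the all-ones vector, and $c(Q)=\sum_{e\in Q}c_e$. In a directed multigraph, $\kappa(s,v)$ is the least number of arcs entering a set that contains $v$ but not $s$.

**Theorem A (Bang-Jensen, Frank, Jackson [5]).** *Let $s$ be a node of a directed multigraph, and let $k\ge1$. Suppose that $\kappa(s,v)\ge k$ for every $v\neq s$ whose out-degree exceeds its in-degree. Then there are arc-disjoint out-trees rooted at $s$ such that each $v\ne s$ lies in at least $\min\{k,\kappa(s,v)\}$ of them.*

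**Theorem B (Dinitz, Garg, Goemans [8]).** *Let $x$ be a flow in a digraph that serves demands of size at most $d_{\max}$ from a single source. In polynomial time, each demand can be assigned one path so that every arc $e$ has load at most $x_e+d_{\max}$.*

**Theorem C (Chazelle, Lvov [23]).** *There is an absolute constant $0<\gamma<1$ with the following property. Let $A$ be a nonzero $n\times n$ matrix with entries in $\{0,1\}$, and put $t=\operatorname{tr}(A^{\mathsf T}A)$ and $\sigma=\operatorname{tr}\big((A^{\mathsf T}A)^2\big)$. Then some submatrix $A'$ formed by columns of $A$ satisfies*
$$
\|A'\chi\|_\infty\ \ge\ \tfrac14\,\gamma^{\,n\sigma/t^2}\sqrt{t/n}
$$
*for every vector $\chi$ with entries $\pm1$.*

## B Time Complexity Analysis

**Solvers.** A fractional routing is a solution of
$$
\sum_R\mu_i(R)=1\quad(i\in J),\qquad \sum_{i,R}d_i\,n_e(R)\,\mu_i(R)\le c_e\quad(e\in E),\qquad \mu\ge0, \tag{4}
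$$
where $n_e(R)$ is the number of times $R$ uses $e$. Separation for the dual program amounts to minimizing $\sum_e\ell_e n_e(R)$ over the routes of an item, for given lengths $\ell\ge0$. If this takes polynomial time, the ellipsoid method decides (4) in polynomial time and returns a solution of polynomial support [26].

For relay trees, we first compute shortest paths between compute nodes using only switches as inner nodes. We then find a minimum spanning out-tree for these distances [27].

**Step 1.** Restrict (4) to the support returned by the solver and take a basic feasible solution. It has at most $|I|+m$ positive variables. Every item has at least one, so at most $m$ items are split.

**Step 2.** We show below that each trial is accepted with probability at least $3/8$. The expected number of solver calls is therefore $O(\log m)$. Every capacity that occurs is an input capacity, minus a sum of input sizes, plus at most $\lambda+1$ copies of $\eta$. All numbers thus have polynomial encoding length.

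## C Proofs

**Proof of Lemma 3.** Scale so that $d_{\max}=1$, and let $\pi_i=\Pr[g(i,R_i)=1]$. Convexity gives $2^x-1\le x$ for $x\in[0,1]$. By independence,
$$
\mathbb E\,2^{X(g)}=\prod_{i\in J}\Big(1+\frac{\pi_i}{2}\big(2^{d_i}-1\big)\Big)\le e^{\mu(g)/2}\le2^{\mu(g)}.
$$
Markov's inequality finishes the proof. ∎

**Proof of Lemma 4.** Let $h=|R\cap Q|$. If $h\le1$, both sides are zero, so assume $h\ge2$. Order $Q$ uniformly at random and take $Q_j$ to be its first $j$ elements. Let $p$ be the position of the second element of $R\cap Q$. Then $|R\cap Q_j|\ge2$ exactly when $j\ge p$, so the right-hand side equals
$$
\mathbb E\sum_{j=p}^q\Big(\frac q{j-1}-\frac qj\Big)=\mathbb E\,\frac q{p-1}-1.
$$
Since $\Pr[p=j]=(j-1)\binom{q-j}{h-2}\big/\binom qh$, we have
$$
\mathbb E\,\frac q{p-1}=\frac{q}{\binom qh}\sum_{j=2}^q\binom{q-j}{h-2}=\frac{q\binom{q-1}{h-1}}{\binom qh}=h.\qquad∎
$$

**Proof of Lemma 5.** Put $L=\lambda+5$. For each nonempty $Q\subseteq E$, define two tests:
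$$
A_Q(i,R)=[\,|R\cap Q|\ge2\,],\qquad B_Q(i,R)=[\,R\cap Q\ne\emptyset\text{ and }Q\text{ does not block }i\,].
$$
Consider the event that
$$
X(g)\le\mu(g)+L|Q|\,d_{\max}\qquad\text{for all }Q\neq\emptyset\text{ and }g\in\{A_Q,B_Q\}. \tag{5}
$$
By Lemma 3, it fails with probability at most
$$
2\sum_{Q\ne\emptyset}2^{-L|Q|}=2\big((1+2^{-L})^m-1\big)\le2\big(e^{1/32}-1\big)<\tfrac18.
$$

Assume (5), and fix $Q$ with $|Q|=q\ge1$. If $Q$ blocks $i$, every route of $i$ meets $Q$. Hence, whether or not $Q$ blocks $i$,
$$
w_Q(i,R)=B_Q(i,R)+\max\{|R\cap Q|-1,0\}.
$$
Lemma 4 turns this into the identity of functions
$$
w_Q=B_Q+\sum_{j=2}^q\frac q{j(j-1)}\binom qj^{-1}\sum_{Q'\subseteq Q,\ |Q'|=j}A_{Q'}.
$$
All coefficients are nonnegative, so (5) gives
$$
X(w_Q)-\mu(w_Q)\le L\,d_{\max}\Big(q+\sum_{j=2}^q\frac{q}{j-1}\Big)\le\eta q. \tag{6}
$$

The fractional routing fits within $c$, and $f$ is the load of the sampled routes. Therefore
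$$
c(Q)\ge d(J,Q)+\mu(w_Q),\qquad f(Q)=d(J',Q)+X(w_Q).
$$
Subtracting and using (6), we obtain
$$
c'(Q)=c(Q)-f(Q)+\eta q\ \ge\ d(J\setminus J',Q).
$$
This is $(\star)$. Taking $Q=\{e\}$ also shows that $c'_e\ge0$. ∎

**Proof of Theorem 1.** Run Algorithm 1 with $\eta$ as in Lemma 5. The initial fractional routing exists because the system is cut-determined. After Step 1 and after each accepted trial, the set $J$ has a fractional routing within the current capacities. These capacities lie in $\mathcal K$ by stability.

In each trial, $|J'|\ge|J|/2$ holds with probability at least $1/2$, by symmetry. With probability at least $3/8$, this event and the conclusion of Lemma 5 both hold. Then $c'\in\mathcal K$ and $c'$ satisfies $(\star)$ for $J\setminus J'$. A fractional routing exists, and the trial is accepted.

After Step 1 we have $|J|\le m$, and each accepted trial at least halves $|J|$. The algorithm therefore stops after $a\le\lambda+1$ accepted trials. The final capacity vector is nonnegative. It equals the input vector, minus the total load, plus $a\eta\mathbf 1$. This proves the load bound, and Appendix B gives the running time. ∎

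**Proof of Lemma 6.** We eliminate the switches of the tree one at a time. We maintain an out-tree on the compute nodes and the remaining switches, with each edge labelled by a walk of $G$ whose inner nodes are switches. Each remaining switch keeps its feeders and its number of children.

Let $y$ be a remaining switch with $g\ge1$ children. Deleting $y$ leaves a component $C_0$ containing the root, and subtrees $C_1,\dots,C_g$. There are $g$ *inputs*, all of them walks ending at $y$: the label of the edge into $y$, and the $g-1$ feeders. The first input starts in $C_0$. Each feeder starts at a compute node, and hence in one of $C_0,\dots,C_g$.

Order $C_1,\dots,C_g$ so that the subtrees containing the start of an input come first. We reattach the subtrees in this order. Call an unused input *available* if it starts in $C_0$ or in a subtree already attached. To attach $C_j$, take an available input and extend it by the label of the old edge from $y$ to the root of $C_j$. The resulting walk labels the new edge into that root.

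An available input always exists. There is one initially. Attaching a subtree of the first kind uses one input and makes at least one more available. Once all such subtrees are attached, every unused input is available, and there are as many unused inputs as unattached subtrees.

The result is an out-tree, since each subtree is attached to a node already connected to the root. Every input is used exactly once. Thus the old parent of $y$, if it is a switch, keeps its number of children, and no other switch gains or loses a child. The total use of each link by labels and unused feeders is unchanged.

When no switch remains, shorten each walk to a path. ∎

The next two proofs share one observation.

**Feeder flow.** Suppose that multicast trees with sizes $d_i$ have total load $f\le c$, where $c\in\mathcal K_G$. For a switch $y$ in tree $i$, let $g_i(y)$ be its number of children. The residual capacity $h=c-f\ge0$ satisfies
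$$
h(\delta^-(y))-h(\delta^+(y))\ \ge\ f(\delta^+(y))-f(\delta^-(y))=\sum_{i:\ y\text{ in tree }i}d_i\,\big(g_i(y)-1\big)\ \ge\ 0. \tag{7}
$$
Merge all compute nodes into one source. Under $h$, every other node has nonnegative net inflow. By flow decomposition, there is a flow $x\le h$ from the source that delivers to each switch $y$ exactly the sum in (7). It can be computed by maximum flow, and it can be chosen integral if the data are integral. A simple path from the source to $y$ is a feeder of $y$.

**Proof of Lemma 7.** In a multicast tree, each switch has one entering link and at least one leaving link. Subtracting the load of such a tree cannot decrease ingress minus egress at a switch. Neither can adding $\eta\mathbf 1$, because $|\delta^-(y)|\ge|\delta^+(y)|$. So $\mathcal K_G$ is stable.

Now let $c\in\mathcal K_G$ satisfy (1) for a nonempty set $J$ of tensors. Scale all data to integers, and put $k=\sum_{i\in J}d_i$. Replace each link $e$ by $c_e$ parallel arcs. Add a node $s$ with $d_i$ arcs to $r_i$ for each $i\in J$.

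By (1), we have $\kappa(s,v)\ge k$ for every compute node $v$. No switch has out-degree larger than its in-degree, so Theorem A applies. Only $k$ arcs leave $s$. Hence there are exactly $k$ nontrivial trees, each using one arc from $s$ and containing every compute node.

Delete $s$, and repeatedly delete leaves that are switches. This leaves $d_i$ unit-size multicast trees for each tensor $i$, with total load at most $c$. Choosing uniformly among them gives a fractional routing.

If $S$ contains a compute node, then $\delta^-(S)$ blocks every tensor with $r_i\notin S$. Thus $(\star)$ implies (1), and the system is cut-determined on $\mathcal K_G$.

For the solver, apply the integral feeder flow to the unit-size trees above, and then apply Lemma 6 to each tree. This shows that, for $c\in\mathcal K_G$, condition (1) implies feasibility of (4) over *relay* trees. That program can be solved in polynomial time (Appendix B).

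If it is infeasible, then (1) fails, and there is no fractional routing by multicast trees. If it is feasible, replace each relay tree in the solution by a multicast tree contained in the union of its paths. This does not increase any load. ∎

**Proof of Lemma 8.** Let $f$ be the load of the multicast trees, and take a feeder flow $x\le\hat c-f$. Regard it as serving $g_i(y)-1$ separate demands of size $d_i$ at $y$, for every tensor $i$ and every switch $y$ of its tree. Theorem B gives one feeder per demand, with total load at most $\hat c-f+d_{\max}\mathbf 1$. Apply Lemma 6 to each tensor. ∎

**Proof of Lemma 9.** For a multicast tree $R$ and a compute node $t$, let $P_t(R)$ be the path in $R$ from the root to $t$. For each $t\in V_c$ and $e\in E$, define the tests
$$
U_{t,e}(i,R)=[\,e\in P_t(R)\,],\qquad W_{t,e}(i,R)=[\,e\in R\setminus P_t(R)\,].
$$
Since multicast trees exist and degrees are balanced, every compute node has an incoming link. So there are at most $2m^2$ tests. Put $z=2\lambda+4$, so that $\eta=2z\,d_{\max}$. By Lemma 3, with probability at least $1-2m^22^{-z}\ge7/8$, all these tests satisfy $X(g)\le\mu(g)+z\,d_{\max}$. Assume this event.

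For any link $e$ and any $t$, we have $f_e=X(U_{t,e})+X(W_{t,e})\le c_e+\eta$. Hence $c'\ge0$.

Next, let $S$ contain a compute node $t$. The number of times $P_t(R)$ enters $S$, minus the number of times it leaves $S$, is $[r_i\notin S]$. Therefore the function $v_S(i,R)=|R\cap\delta^-(S)|-[r_i\notin S]$ satisfies
$$
v_S=\sum_{e\in\delta^-(S)}W_{t,e}+\sum_{e\in\delta^+(S)}U_{t,e}.
$$
Balanced degrees give $|\delta^+(S)|=|\delta^-(S)|$, so $X(v_S)\le\mu(v_S)+\eta\,|\delta^-(S)|$. We also have
$$
c(\delta^-(S))\ge\sum_{i\in J:\,r_i\notin S}d_i+\mu(v_S),\qquad f(\delta^-(S))=\sum_{i\in J':\,r_i\notin S}d_i+X(v_S).
$$
Subtracting shows that $c'$ satisfies (1) for $J\setminus J'$. ∎

**Proof of Theorem 2.** By (2), we have $c\in\mathcal K_G$. By Lemma 7, all tensors have a fractional routing by multicast trees within $c$. Thus $(\star)$ holds and Theorem 1 applies. It gives one multicast tree per tensor, with total load at most $\hat c=c+(\lambda+1)\eta\mathbf 1$, where $\eta=O(\log^2m)\,d_{\max}$.

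In the degree-balanced case, run Algorithm 1 with $\eta=(4\lambda+8)\,d_{\max}$ instead. Lemmas 9 and 7 show that each trial is again accepted with probability at least $3/8$. The rest of the proof of Theorem 1 is unchanged.

In both cases $\hat c\in\mathcal K_G$. Lemma 8 then gives relay trees with load at most $\hat c+d_{\max}\mathbf 1$. ∎

**Proof of Corollary 10.** For reduce-scatter, apply Theorem 2 with $c=T^*b$ and reverse all paths. This exchanges the loads on $e$ and $\bar e$, which have equal bandwidth.

For allreduce, a relay tree $R$ places load $n_e(R)+n_{\bar e}(R)$ per unit of data on each of $e$ and $\bar e$. Moving the root only reverses some paths and leaves this quantity unchanged. We may therefore root all trees at one fixed compute node $r$. An optimal mixture of these trees can be computed as in Appendix B, using lengths that are equal on $e$ and $\bar e$.

Let $c$ be the load of the broadcast phase of this mixture. Then $c_e+c_{\bar e}\le T^*_{\rm AR}b_e$. The vector $c$ has equal ingress and egress at every switch, and it satisfies (1) with all tensors rooted at $r$. Theorem 2 gives one relay tree per tensor, with broadcast load $f_e\le c_e+O(\log^2m)\,d_{\max}$. The allreduce load on $e$ is $f_e+f_{\bar e}$, which satisfies the claimed bound. ∎

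**Proof of Corollary 11.** In both parts, let $\mathcal K$ be the set of all nonnegative vectors.

(a) Take as routes the paths joining each terminal pair. The edges leaving a node set block every pair that the set separates. Hence $(\star)$ implies the usual cut condition, and so, by cut-sufficiency, a fractional routing. This holds for every subset of the demands, so the system is cut-determined. The given instance is fractionally feasible and therefore satisfies $(\star)$. Shortest paths provide a solver, and Theorem 1 applies.

(b) Give every item the members of the clutter as its routes. Then $(\star)$ says that $\sum_{i\in J}d_i\le\tau(c)$. By idealness, there is a fractional packing of value $\tau(c)$. Normalize it to a distribution and use it for every item. This is a fractional routing of $J$ within $c$, so Theorem 1 applies. ∎

**Proof of Theorem 12.** Fix $s\ge2$, and let $\Gamma=\mathbb Z_{s^2}\times\mathbb Z_{s^3}$. For $u\in\{0,\dots,s-1\}$, put $v_u=(u,u^2)\in\Gamma$. Form a layered digraph on the *points* $(j,y)\in\{0,\dots,s-1\}\times\Gamma$, with arcs from $(j,y)$ to $(j+1,y+v_u)$ for all $u$ and all $j<s-1$. The *line* $(y,u)$ is the path through the points $(j,y+jv_u)$. There are $n=s^6$ points and $n$ lines. Each line has $s$ points, and each point lies on $s$ lines.

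*Each line is the only path between its endpoints.* A path with the same endpoints and with steps $u_1,\dots,u_{s-1}$ satisfies
$$
\sum_j u_j\equiv(s-1)u\pmod{s^2},\qquad\sum_j u_j^2\equiv(s-1)u^2\pmod{s^3}.
$$
In each congruence, both sides are nonnegative and smaller than the modulus, so equality holds. It follows that $\sum_j(u_j-u)^2=0$.

*Distinct lines share at most one point.* If lines with directions $u$ and $u'$ meet in layers $j\ne j'$, then $(j-j')(u-u')\equiv0\pmod{s^2}$. This forces $u=u'$, and then the lines coincide.

Let $A$ be the incidence matrix, with a row for each point and a column for each line. Every row of $A^{\mathsf T}A$ has diagonal entry $s$ and exactly $s(s-1)$ other nonzero entries, all equal to $1$. In Theorem C we thus have $t=ns$ and $\sigma\le2ns^2$. So there is a set $\mathcal L$ of lines such that, under every signing of $\mathcal L$, the signed sum at some point has absolute value $\Omega(\sqrt s)$.

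Take two disjoint copies of the layered digraph. In each, replace every point by a link through which all paths visiting that point must pass. For each line of $\mathcal L$, create a unit item with its own source and sink. Join the source to the first point of the line in both copies, and join the last point in both copies to the sink. Each item then has exactly two paths, one in each copy. Let $c$ be the load when every item is divided equally between them.

An unsplittable routing is a signing of $\mathcal L$. At a point with signed sum $\beta$, one of the two corresponding links exceeds its capacity by $|\beta|/2$. The network has $m=\Theta(s^7)$ links, so some link is overloaded by $\Omega(\sqrt s)=\Omega(m^{1/14})$. ∎
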